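# Efficient Approximate Proximal Steps on Graphs for Learning with Sparse Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

We describe a deterministic algorithm that maintains the proximal map of a graph penalty while its argument undergoes sparse changes. The penalty is a sum of convex functions of single weights and of differences of adjacent weights, each minimized at zero and with an available scalar proximal map. This covers total variation, the fused lasso, Laplacian smoothing and isotonic constraints. Assume that the graph has bounded degree and that all numerical parameters are polynomially bounded in the input size $N$. Then, apart from an almost linear one-time cost, changing a coordinate by $s$ takes $(1+|s|/\delta)N^{o(1)}$ amortized time, where $\delta$ is the error allowed in each coordinate. Under the online matrix-vector conjecture, the exponent of $1/\delta$ is optimal. With the same assumptions on the graph and parameters, we obtain online learning over total variation balls with feasible iterates and the regret of projected gradient descent, in almost linear total time. We also minimize smooth, strongly convex risks of linear predictors under these penalties within an $N^{o(1)}$ factor of the accelerated stochastic time bound for ridge regression.

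## 1. Introduction

Stochastic gradient methods scale to high dimensions because a step costs only as much as the number $k$ of non-zero features in an example. A constraint or penalty can destroy this property, since a projection may move all $n$ weights. Duchi et al. (2008) restored it for the $\ell_1$-ball, where they project after a sparse step in $O(k\log n)$ time. Lazy updates for separable penalties followed (Langford et al., 2009; Xiao, 2010). These methods work because the untouched weights all evolve by one simple rule.

No such rule is available when the weights are coupled through a graph, as in the fused lasso or isotonic regression. A single proximal step is then a network flow problem (Chambolle & Darbon, 2009). It can be solved in almost linear time (Chen et al., 2022), but that is still $n^{1+o(1)}$ time per example on a sparse graph. Cheaper steps come from sampling the penalty (Salim et al., 2017) or splitting it (Pedregosa et al., 2019). Sampling adds noise that grows with the penalty. The guarantees for sparse splitting depend on the frequency of the rarest feature, and its linear rate needs one of the split terms to be smooth. We know of no earlier method for general bounded-degree graphs that keeps both the cost of a sparse step and the guarantees of a full proximal step.

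The main contribution of this paper is such a method, up to subpolynomial factors. Let $\Delta$ be the maximum degree, and let the penalty and the parameters be polynomially bounded, as specified in Sec. 2. We maintain the proximal map to within $\delta$ in every coordinate, through $Q$ coordinate updates of either sign and total size $S$, in time

$$\Delta\,(n+Q+S/\delta)\,N^{o(1)} .$$

We also show that the factor $1/\delta$ is necessary under the online matrix-vector conjecture. Exact updates in the style of Duchi et al. therefore do not extend to graphs, if the conjecture holds. Learning, however, tolerates a $\delta$ comparable to the size of an update, and then the factor is harmless.

Our construction keeps the exact solution for a slightly wrong input. The discrepancy, which we call the residual, may have large total mass provided that it is thinly spread. We flatten a concentrated residual by solving an $\ell_1$-penalized problem, and we schedule these solves with the logarithmic method of Bentley and Saxe (1980). Residuals and $\ell_1$ penalties play this role in local algorithms for PageRank (Andersen et al., 2006; Zhang et al., 2016; Fountoulakis et al., 2019) and flow diffusion (Fountoulakis et al., 2020). Faster local solvers for PageRank, a quadratic problem, were given by Wei and Yang (2026) and Li et al. (2026). We need one for arbitrary convex edge costs, and derive it from the cycle data structure of Chen et al. (2024).

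We end with two applications, stated here for bounded degree. In online learning under a constraint $\psi(\mathbf w)\le z$, we match the regret bound of projected gradient descent over $T$ rounds in total time $(n+kT)N^{o(1)}$, instead of $nT\cdot N^{o(1)}$. For smooth, strongly convex risk minimization with $m$ examples, $n\le km$ features and condition number $\kappa$, we reach any inverse polynomial accuracy in time $k(m+\sqrt{m\kappa})N^{o(1)}$. Mini-batch acceleration (Allen-Zhu, 2017) with almost linear time proximal steps pays a further $n\sqrt\kappa$. When $n=km$ and $\kappa=m$, we thus improve $km^{3/2}$ to $km$, up to $N^{o(1)}$ factors. These factors are large, and we make no claim about practical speed.

## 2. Notation and Problem Setting

Vectors are written in bold face and $\|\cdot\|$ is the Euclidean norm. We are given a multigraph on $\{0,1,\dots,n\}$. Vertex $0$ is the *ground* and always has weight $w_0=0$. Every other vertex has degree at most $\Delta\ge1$. For an edge $e=(i,j)$ we put $d_e(\mathbf w)=w_i-w_j$.

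The number $N$ bounds the size of the graph, of the data and of the sequence of operations. A quantity is *polynomial* if its absolute value is at most $N^{O(1)}$. It is *moderate* if it is positive and both it and its reciprocal are polynomial. The exponents are known constants. A factor $N^{o(1)}$ means that $O(N^\zeta)$ can be achieved for every fixed $\zeta>0$. Arithmetic operations, comparisons and powers take unit time.

A *graph penalty* is a function

$$\psi(\mathbf w)=\sum_e\phi_e(d_e(\mathbf w)),$$

where each $\phi_e$ is convex, $\phi_e(0)=0$ and $0\le\phi_e(y)\le(N+|y|)^{O(1)}$. We assume that $\phi_e$ and the scalar proximal maps of its positive multiples can be evaluated in constant time. Taking $\phi_e(y)=|y|$ gives the $\ell_1$-norm on edges to the ground and the total variation on the other edges. Our goal is to maintain

$$P_\tau(\mathbf v)=\operatorname*{argmin}_{\mathbf w}\ \tfrac12\|\mathbf w-\mathbf v\|^2+\tau\psi(\mathbf w) \tag{1}$$

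as $\mathbf v$ changes and $\tau$ increases.

A *flow* $\mathbf f$ assigns a real number to every edge. It *routes* $\mathbf b$ if the net flow out of each vertex $i\ge1$ is $b_i$. In that case $\sum_ef_ed_e(\mathbf x)=\mathbf b\cdot\mathbf x$ for all $\mathbf x$. A *circulation* routes $\mathbf 0$. The optimality condition for Eq. (1) says that some flow with $f_e\in\tau\,\partial\phi_e(d_e(\mathbf w))$ routes $\mathbf v-\mathbf w$.

## 3. Proximal Maps of Graph Penalties

We first note that Eq. (1) includes Euclidean projection onto $\{\mathbf w: d_e(\mathbf w)\in I_e\ \forall e\}$, for closed intervals $I_e$ containing $0$. Isotonic and Lipschitz constraints have this form. Take $\phi_e=\operatorname{dist}(\cdot,I_e)$ and $\tau>\|\mathbf v\|_1$. Suppose that $\mathbf w=P_\tau(\mathbf v)$ violates the constraint of an edge, which then carries flow $\tau$ downhill. Choose a non-zero $c$ strictly between the weights of its endpoints, and assume by symmetry that $c>0$. Every edge leaving $\{i:w_i>c\}$ carries non-negative flow outward. Hence $\tau\le\sum_{w_i>c}(v_i-w_i)\le\|\mathbf v\|_1$, a contradiction. So $\mathbf w$ is feasible, and it is the projection.

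We next remove the non-smoothness. Call $\psi$ *regular* if each $\phi_e$ is differentiable, the difference quotients of $\phi_e'$ lie in $[1/U,U]$ for a polynomial $U$, and $\phi_e$, $\phi_e'$ and $(\phi_e')^{-1}$ take constant time to evaluate.

**Lemma 1.** *For moderate $R$ and $\xi$ there is a regular penalty $\tilde\psi$ on the same graph with $|\tilde\psi-\psi|\le\xi$ on $[-R,R]^n$. Its proximal map satisfies $\|\tilde P_\tau(\mathbf v)-P_\tau(\mathbf v)\|^2\le2\tau\xi$ whenever $\|\mathbf v\|_\infty\le R$.*

*Proof.* Replace each $\phi$ by

$$\tilde\phi(y)=\tfrac\sigma2y^2+\min_x\Big\{\phi(x)+\tfrac1{2\sigma}(x-y)^2\Big\}.$$

The difference quotients of $\tilde\phi'$ lie in $[\sigma,\sigma+1/\sigma]$. The solution of $\tilde\phi'(y)=f$ is $y=(\sigma f+x)/(1+\sigma^2)$, where $x$ is the proximal point of $(\sigma+1/\sigma)\phi$ at $f/\sigma$. On $[-2R,2R]$ the function $\phi$ has a polynomial Lipschitz constant $G$, and $|\tilde\phi-\phi|\le\sigma(4R^2+G^2)/2$. A small moderate $\sigma$ gives the first claim.

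Clipping to $[-R,R]^n$ increases neither proximal objective, so both minimizers lie in this box. Adding the two strong convexity inequalities gives the second claim. □

Unless we say otherwise, $\psi$ is regular from now on. Then $P_\tau$ is the inverse of

$$F(\mathbf w)=\mathbf w+\tau\nabla\psi(\mathbf w).$$

**Lemma 2.** *We have $\|P_\tau(\mathbf v)-P_\tau(\mathbf v')\|_\infty\le\|\mathbf v-\mathbf v'\|_\infty$. Moreover, $\mathbf w=P_\tau(\mathbf v)$ satisfies $\|\mathbf w\|_1\le\|\mathbf v\|_1$ and $\tau\|\nabla\psi(\mathbf w)\|_1\le2\|\mathbf v\|_1$.*

*Proof.* Let $\mathbf w'=P_\tau(\mathbf v')$. Suppose that $c=\max_i(w_i-w_i')$ is positive, and let $I$ be the set where it is attained. Sum $F(\mathbf w)-F(\mathbf w')=\mathbf v-\mathbf v'$ over $I$. Edges inside $I$ cancel, and edges leaving $I$ contribute non-negatively because $\phi_e'$ is increasing. Hence $c|I|\le\sum_{i\in I}(v_i-v_i')$. Exchanging $\mathbf v$ and $\mathbf v'$ completes the first claim.

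Next take the inner product of $F(\mathbf w)=\mathbf v$ with $\operatorname{sign}(\mathbf w)$. Every edge contributes non-negatively, so $\|\mathbf w\|_1\le\|\mathbf v\|_1$. The last claim follows from $\tau\nabla\psi(\mathbf w)=\mathbf v-\mathbf w$. □

We call $\mathbf r=\mathbf v-F(\mathbf w)$ the *residual*. Since $\mathbf w=P_\tau(\mathbf v-\mathbf r)$, Lemma 2 reduces our task to keeping $\|\mathbf r\|_\infty\le\delta$.

## 4. Flattening a Residual with an $\ell_1$ Penalty

Fix $\mathbf w$ and $\tau$, and let $\mathbf b$ be a part of the residual, with mass $\beta=\|\mathbf b\|_1$. We wish to lower its height to $\gamma$ without increasing its mass. For each edge, with $d=d_e(\mathbf w)$, put

$$h_e(y)=\tau\big[\phi_e(d+y)-\phi_e(d)-\phi_e'(d)y\big].$$

For each vertex $i\ge 1$ add a *mass edge* $(i,0)$ with $h_e(y)=y^2/2$. We call the original edges and the mass edges *curved*. The function $H(\mathbf x)=\sum_eh_e(d_e(\mathbf x))$ has gradient $F(\mathbf w+\mathbf x)-F(\mathbf w)$. Let $\mathbf x^\star$ attain

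$$C^\star=\max_{\mathbf x}\ \mathbf b\cdot\mathbf x-H(\mathbf x)-\gamma\|\mathbf x\|_1 . \tag{2}$$

Since $H(\mathbf x)\ge\|\mathbf x\|^2/2$, we have $0\le C^\star\le\beta^2/2$.

**Lemma 3.** *The vector $\boldsymbol\rho^\star=\mathbf b-\nabla H(\mathbf x^\star)$ satisfies $\|\boldsymbol\rho^\star\|_\infty\le\gamma$ and $\|\boldsymbol\rho^\star\|_1+\|\mathbf x^\star\|_1\le\beta$.*

*Proof.* Optimality gives $|\rho_i^\star|\le\gamma$, with $\rho_i^\star=\gamma\operatorname{sign}(x_i^\star)$ when $x_i^\star\ne0$. Let $\boldsymbol\sigma=\operatorname{sign}(\boldsymbol\rho^\star)$ and $\sigma_0=0$. If $x_i^\star>x_j^\star$, then $\sigma_i=1$ or $\sigma_j=-1$, so $\sigma_i\ge\sigma_j$. Thus every edge contributes non-negatively to $\boldsymbol\sigma\cdot\nabla H(\mathbf x^\star)$, and the mass edges contribute $\|\mathbf x^\star\|_1$. Therefore $\|\boldsymbol\rho^\star\|_1=\boldsymbol\sigma\cdot\mathbf b-\boldsymbol\sigma\cdot\nabla H(\mathbf x^\star)\le\beta-\|\mathbf x^\star\|_1$. □

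The following lemma is the algorithmic version of this fact.

**Lemma 4.** *Let $\tau,\gamma$ be moderate and $\beta$ polynomial. There is a deterministic procedure* FLATTEN$(\mathbf b,\gamma)$ *with running time $(1+|\operatorname{supp}\mathbf b|+\Delta\beta/\gamma)N^{o(1)}$. It adds to $\mathbf w$ a vector $\mathbf x$ with $O((\beta/\gamma)\log N)$ non-zeros, and returns $\boldsymbol\rho$ such that*

$$\|\boldsymbol\rho\|_\infty\le\gamma,\qquad\|\boldsymbol\rho\|_1\le\beta,\qquad\|\nabla H(\mathbf x)-(\mathbf b-\boldsymbol\rho)\|_1\le\gamma/2 ,$$

*and $|\operatorname{supp}\boldsymbol\rho|\le|\operatorname{supp}\mathbf b|+O(\Delta(\beta/\gamma)\log N)$.*

If $\beta\le\gamma$, we take $\mathbf x=\mathbf 0$ and $\boldsymbol\rho=\mathbf b$. Otherwise it suffices to find, in the stated time, an $\mathbf x$ of the stated sparsity within a prescribed moderate distance of $\mathbf x^\star$. Indeed, $\nabla H$ has a polynomial Lipschitz constant, so we can make $\hat{\boldsymbol\rho}=\mathbf b-\nabla H(\mathbf x)$ satisfy $\|\hat{\boldsymbol\rho}-\boldsymbol\rho^\star\|_1\le\gamma^2/(2\beta)$. By Lemma 3, $\boldsymbol\rho=\hat{\boldsymbol\rho}/(1+\gamma/(2\beta))$ then has all the required properties. The next section finds $\mathbf x$.

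## 5. An Almost Linear Time Flattening Algorithm

The difficulty is that we do not know which part of the graph to read. We solve the dual of Eq. (2) on a growing subgraph, and charge a small toll for flow that stops at its boundary. Exploring a boundary vertex refunds its toll, and this bounds the number of vertices explored.

**The flow problem.** Give each curved edge the cost $c_e=h_e^*$, the convex conjugate of $h_e$. It can be evaluated in constant time, and $c_e(0)=c_e'(0)=0$. After enlarging $U$, the difference quotients of $c_e'$ lie in $[1/U,U]$. Give each vertex $i\ge1$ a further *sink edge* $(i,0)$ with cost $\beta\max\{|f|-\gamma,0\}$. Let $C(\mathbf f)$ be the total cost, and let $\mathbf x(\mathbf f)$ be the vector of flows on the mass edges.

Apply the Fenchel–Young inequality on each edge at $d_e(\mathbf x^\star)$, using $\|\mathbf x^\star\|_\infty\le\beta$ for the sink edges. For every $\mathbf f$ that routes $\mathbf b$ we obtain

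$$C(\mathbf f)\ge C^\star+\tfrac12\|\mathbf x(\mathbf f)-\mathbf x^\star\|^2 . \tag{3}$$

We keep a set $A\subseteq\{1,\dots,n\}$ of *explored* vertices. The *frontier* consists of the unexplored non-ground vertices that are adjacent to $A$ or belong to $\operatorname{supp}\mathbf b$. The *loaded* edges are the curved edges that touch $A$, and the sink edges of $A$ and of the frontier. All flows below route $\mathbf b$ on loaded edges.

Given a toll $\pi>0$, let $C_A$ be the cost $C$ with each frontier sink edge repriced to $\pi|f|$. If every frontier sink carries at most $\gamma$ in absolute value, then $C(\mathbf f)\le C_A(\mathbf f)$.

**Lemma 5.** *For every $A$ we have $\min C_A\le C^\star+\pi\beta$.*

*Proof.* By Lagrange duality,

$$\min C_A=\mathbf b\cdot\mathbf x-\sum_{e\text{ loaded, curved}}h_e(d_e(\mathbf x))-\gamma\sum_{i\in A}|x_i|$$

for some $\mathbf x$ with $|x_i|\le\pi$ outside $A$. Let $x_i'=\operatorname{sign}(x_i)\max\{|x_i|-\pi,0\}$. Then $\mathbf x'$ vanishes outside $A$, so unloaded edges contribute nothing to $H(\mathbf x')$. Each $d_e(\mathbf x')$ lies between $0$ and $d_e(\mathbf x)$, and $\mathbf b\cdot\mathbf x'\ge\mathbf b\cdot\mathbf x-\pi\beta$. Substituting $\mathbf x'$ in Eq. (2) proves the claim. □

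Call $(A,\mathbf f)$ *$\Gamma$-good* if every frontier sink carries at most $\gamma$ in absolute value, and $C_A(\mathbf f)\le C^\star+\Gamma$ for the toll $\pi=\Gamma/(16\beta)$. We start with $A=\{i:|b_i|>\gamma\}$ and route $\mathbf b$ on the sink edges. This pair is $\beta^2$-good.

A *round* turns a $\Gamma$-good pair into a $\frac34\Gamma$-good pair and explores at most $34\beta/\gamma$ vertices. By Eq. (3), some number $r_0=O(\log N)$ of rounds suffices. The vector $\mathbf x(\mathbf f)$ is supported on $A$, and $|A|\le35r_0\beta/\gamma$. An exploration loads at most $3\Delta$ edges, so we budget for

$$M=\big\lceil|\operatorname{supp}\mathbf b|+3\Delta(35r_0\beta/\gamma+1)+N^\zeta\big\rceil$$

edges. The last term, with $\zeta>0$ arbitrarily small, makes polynomial quantities $M^{O(1)}$. It remains to implement a round in time $MN^{o(1)}$. We use the following result.

**Theorem A** (Chen et al., 2024, Sec. 3). *There is a deterministic data structure that holds a flow on a graph growing to at most $M$ edges. Each edge has a gradient $g_e$ and a length $\bar l_e>0$, and a step size $\epsilon>0$ is given. Assume that $|g_e|$, $\bar l_e^{\pm1}$ and $\epsilon^{\pm1}$ are at most $M^{O(1)}$. For some $q=M^{-o(1)}\le1/8$, the operation* STEP *does one of the following.*

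- *It adds to the flow a circulation $\mathbf y$ with $\mathbf g\cdot\mathbf y=-q\epsilon$ and $\sum_e\bar l_e|y_e|\le\epsilon$.*
- *It certifies that $\mathbf g\cdot\mathbf y\ge-\frac18\sum_e\bar l_e|y_e|$ for all circulations $\mathbf y$.*

*After a step it reports a set of edges with their current flows. This set includes every edge whose flow has moved by more than $\epsilon/\bar l_e$ since it was last inserted or reported. The caller may reset the gradient and length of reported edges, and may insert edges with zero flow. With $t$ steps the total time, including reports, resets and reading off the final flow, is $(M+t)M^{o(1)}$.*

Our use of it follows the potential reduction methods of Chen et al. (2022) and van den Brand et al. (2023). We apply it to piecewise linear models, a classical device in convex flow problems (Hochbaum & Shanthikumar, 1990).

**A piecewise linear model.** Let $\mathbf f^\circ$ be the flow at the start of the round, extended by zero to edges loaded later. Put $R=3\beta\sqrt U$ and $\xi=\sqrt{\Gamma/(16UM)}$. Since $c_e(f)\ge f^2/(2U)$, a curved edge of cost at most $3\beta^2$ has flow in $(-R,R)$. In particular this holds for $\mathbf f^\circ$.

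For a curved edge, let $\hat c_e$ interpolate $c_e$ linearly at the nodes $f_e^\circ$ and $f_e^\circ\pm2^j\xi$. Here $j$ runs from $0$ until $2^j\xi\ge2R$. Extend $\hat c_e$ linearly beyond the outer nodes. By convexity,

$$\hat c_e\ge c_e\text{ on }[-R,R],\qquad \hat c_e>3\beta^2\text{ outside }[-R,R]. \tag{4}$$

We also have, for $|f|\le R$,

$$\hat c_e\big(\tfrac12(f_e^\circ+f)\big)\le\tfrac12c_e(f_e^\circ)+\tfrac12c_e(f)+U\xi^2 . \tag{5}$$

To see this, let $t=(f-f_e^\circ)/2$. If $|t|<\xi$, the interpolation error at $f_e^\circ+t$ is at most $U\xi^2$, and convexity of $c_e$ gives Eq. (5). Otherwise there is a node $f_e^\circ+s$ with $1\le s/t\le2$. Convexity of $\hat c_e$ and then of $c_e$ gives

$$\hat c_e(f_e^\circ+t)-c_e(f_e^\circ)\le\tfrac ts\big[c_e(f_e^\circ+s)-c_e(f_e^\circ)\big]\le\tfrac12\big[c_e(f)-c_e(f_e^\circ)\big].$$

For a sink edge, let $\hat c_e$ be its current cost in $C_A$. Write $\hat C_A$ for the sum of $\hat c_e$ over loaded edges.

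**The potential.** Each $\hat c_e(f)$ is an affine function plus $\sum_ja_j|f-t_j|$, with moderate coefficients $a_j$ and at most $K=O(\log N)$ terms. For $\omega\in(0,1]$ define

$$\mu=\frac{\omega\Gamma}{32KM},\qquad \chi_j=\frac{a_j(f-t_j)}\mu,\qquad s(\chi)=|\chi|+\frac{(1+|\chi|)^{-\omega}}\omega .$$

Let $\Phi_e(f)$ be the same affine function plus $\mu\sum_js(\chi_j)$, and let $\Phi$ be the sum of $\Phi_e$ over loaded edges. Then

$$0\le\Phi_e-\hat c_e\le\Gamma/(32M). \tag{6}$$

When $\hat C_A\le3\beta^2$ all flows are polynomial. We can thus fix $\omega=\Theta(1/\log N)$ so that $(1+|\chi_j|)^\omega\le2$ at all such flows.

Define the length $l_e(f)=\sum_ja_j/(1+|\chi_j|)$. We have $s'(\chi)=\operatorname{sign}(\chi)(1-(1+|\chi|)^{-1-\omega})$ and $0\le s''(\chi)\le2/(1+|\chi|)^2$. Hence $0\le\Phi_e''\le2l_e^2/\mu$. Also $|l_e'|\le l_e^2/\mu$, so $1/l_e$ is $(1/\mu)$-Lipschitz. Consequently, if $l_e(\bar f)|f-\bar f|\le\theta\mu$ with $\theta\le\frac12$, then

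$$\tfrac23l_e(\bar f)\le l_e(f)\le2l_e(\bar f),\qquad|\Phi_e'(f)-\Phi_e'(\bar f)|\le8\theta\,l_e(\bar f). \tag{7}$$

We run Theorem A with $\epsilon=q\mu/32$, $g_e=\Phi_e'(\bar f_e)$ and $\bar l_e=l_e(\bar f_e)$. Here $\bar f_e$ is the flow when $e$ was last inserted or reported. The pseudo-code is given in Fig. 1.

```
INPUT  A Γ-good pair (A, f)
BUILD the model around f; regard every loaded edge as reported
REPEAT
  FOR each reported edge e
    IF e is the sink edge of a frontier vertex i and |f_e| ≥ γ/2
      ADD i to A; reprice e; insert the newly loaded edges
    ENDIF
    RESET the gradient and length of e
  CALL STEP
UNTIL STEP returns a certificate
OUTPUT (A, f)
```
*Figure 1. One round of the flattening algorithm.*

**Running time.** Along a step we have $\bar l_e|f_e-\bar f_e|\le2\epsilon$. By Eq. (7) with $\theta=q/16$, the derivative $\Phi_e'$ stays within $q\bar l_e/2$ of $g_e$. Each step therefore lowers $\Phi$ by at least $q\epsilon/2$.

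Before a step, a frontier sink has $|\bar f_e|<\gamma/2$ and $\bar l_e=\pi/(1+\pi|\bar f_e|/\mu)$. Since $\mu/\pi\le\beta/M\le\gamma$, after the step

$$|f_e-\bar f_e|\le\tfrac q{16}\big(\mu/\pi+|\bar f_e|\big)\le\gamma/2.$$

So frontier sinks never carry more than $\gamma$.

An exploration lowers the cost of a sink edge from at least $\pi\gamma/2$ to zero, and the edges it loads have zero model cost. Each edge is loaded once and repriced at most once. By Eq. (6), smoothing adds at most $\Gamma/16$ in total. After $t$ steps and $a$ explorations we thus have

$$\hat C_A(\mathbf f)\le\Phi(\mathbf f)\le C^\star+\tfrac{17}{16}\Gamma-\tfrac{q\epsilon}2\,t-\tfrac{\pi\gamma}2\,a . \tag{8}$$

The right side is below $3\beta^2$. So the numbers passed to Theorem A are in range, and Eqs. (4) and (3) give $\hat C_A(\mathbf f)\ge C_A(\mathbf f)\ge C(\mathbf f)\ge C^\star$. It follows that

$$a\le34\beta/\gamma,\qquad t=O\big(KM/(\omega q^2)\big)=MN^{o(1)}.$$

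This argument assumed at most $M$ loaded edges. The budget $M$ allows one exploration beyond the bound, so a first violation of the bound would itself contradict Eq. (8).

**Progress.** When STEP returns a certificate, Eq. (7) with $\theta=q/32$ shows that every circulation satisfies

$$\nabla\Phi(\mathbf f)\cdot\mathbf y+\tfrac12\sum_el_e(f_e)|y_e|\ge0 . \tag{9}$$

Fix $\mathbf y$. For a term $j$ of an edge $e$, put $\sigma_j=s'(\chi_j)+\operatorname{sign}(y_e)/(2(1+|\chi_j|))$. By the choice of $\omega$, the quantity $(1-|s'(\chi_j)|)(1+|\chi_j|)$ lies in $[\frac12,1]$. Hence $|\sigma_j|\le1$ and $\sigma_j\chi_j\ge|\chi_j|-2$, which gives

$$a_j|f_e+y_e-t_j|\ \ge\ \sigma_ja_j(f_e+y_e-t_j)\ \ge\ a_j|f_e-t_j|+\sigma_ja_jy_e-2\mu .$$

Sum over all terms and add the affine parts. By Eq. (9),

$$\hat C_A(\mathbf f+\mathbf y)\ge\hat C_A(\mathbf f)-2\mu KM\ge\hat C_A(\mathbf f)-\Gamma/16 .$$

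Now take $\mathbf f+\mathbf y$ to be the average of $\mathbf f^\circ$ and a minimizer of $C_A$, for the final set $A$. Exploration has not raised the cost of $\mathbf f^\circ$, whose frontier sinks carried at most $\gamma$. By Lemma 5 the minimizer costs at most $C^\star+\Gamma/16$, so its curved flows lie in $[-R,R]$. Eq. (5) now yields

$$C_A(\mathbf f)\le\hat C_A(\mathbf f)\le C^\star+\tfrac\Gamma2+\tfrac\Gamma{32}+\tfrac\Gamma{16}+\tfrac\Gamma{16}\le C^\star+\tfrac34\Gamma .$$

Lowering the toll cannot raise $C_A$, so the new pair is $\frac34\Gamma$-good. This completes the proof of Lemma 4. □

## 6. Efficient Proximal Steps for Sparse Gradients

Flattening each update separately is not enough, because many flat residuals can pile up at one vertex. We therefore merge them in the manner of a binary counter.

Let $J=\Theta(\log N)$ and $\gamma=\delta/(J+1)$. We keep buckets $\mathbf r_0,\dots,\mathbf r_{J-1}$. Each is either empty or holds a vector with

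$$\|\mathbf r_j\|_\infty\le\gamma,\qquad\|\mathbf r_j\|_1\le2^j\gamma .$$

The rest of the residual is the *pending* vector $\mathbf p=\mathbf v-F(\mathbf w)-\sum_j\mathbf r_j$. After every change to $\mathbf v$ we call the procedure SETTLE of Fig. 2. By Lemma 4 it preserves the bounds on the buckets. Whenever $\|\mathbf p\|_\infty\le\gamma$ we have $\|\mathbf r\|_\infty\le\delta$.

```
PROCEDURE SETTLE
  WHILE some i has |p_i| ≥ γ
    SET b = γ sign(p_i) e_i ;  j = 0
    WHILE bucket j is not empty
      b = FLATTEN(b + r_j, γ)          // also updates w
      EMPTY bucket j ;  j = j + 1
    SET r_j = b
ENDPROCEDURE
```
*Figure 2. Moving the pending residual into the buckets.*

When $\tau$ grows and $\mathbf w$ is fixed, each $p_i$ changes linearly, with slope $-\nabla_i\psi(\mathbf w)$. We keep in a heap the value of $\tau$ at which each $|p_i|$ will reach $\gamma$. To raise $\tau$, we advance from one such event to the next and call SETTLE at each. The vectors $\nabla\psi(\mathbf w)$ and $\sum_j\mathbf r_j$ are stored and updated where they change. A key needs attention only when its coordinate of one of these vectors, of $\mathbf v$ or of $\mathbf w$ changes.

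**Theorem 1.** *Let $\psi$ be any graph penalty, and start from $\mathbf v=\mathbf 0$. Consider $Q$ online operations, each of which changes one coordinate of $\mathbf v$ or increases $\tau$. Let $S$ be the sum of the absolute changes to $\mathbf v$. Assume that $S$ is polynomial, and that $\delta$ and all values of $\tau$ are moderate. A deterministic algorithm maintains an explicit vector $\mathbf w$ with $\|\mathbf w-P_\tau(\mathbf v)\|_\infty\le\delta$ after every operation, in total time*

$$\Delta\,(n+Q+S/\delta)\,N^{o(1)} .$$

*If $\tau$ stays fixed, the same bound holds for any initial $\mathbf v$ with polynomial entries.*

*Proof.* First let $\psi$ be regular, and start from $\mathbf w=\mathbf 0$. Let $I$ count the iterations of the outer loop of SETTLE. Each removes $\gamma$ from $\|\mathbf p\|_1$. There are at most $I$ calls to FLATTEN, and each adds at most $\gamma/2$ to $\|\mathbf p\|_1$. The changes to $\mathbf v$ add at most $S$.

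While $\tau$ moves we have $\|\mathbf r\|_\infty\le\delta$. Lemma 2 applied to $\mathbf v-\mathbf r$ gives

$$\|\nabla\psi(\mathbf w)\|_1\le B/\tau,\qquad B=2(S+n\delta). \tag{10}$$

The growth of $\tau$ thus adds at most $\int B\,d\tau/\tau=O(B\log N)$. Therefore

$$I=O\big(B\log N/\gamma\big)=O\big((n+S/\delta)J\log N\big).$$

This bound holds as long as the counter has not overflowed. For a suitable $J=\Theta(\log N)$ it is less than $2^J-1$, so no overflow occurs.

At most $I/2^j$ calls to FLATTEN produce a vector of level $j$, and their inputs have mass at most $2^j\gamma$. By Lemma 4 and induction on $j$, their inputs and outputs have $O(\Delta j2^j\log N)$ non-zeros. Each such call, with the resulting heap updates, takes time $\Delta2^jN^{o(1)}$. Summing over the levels gives the running time.

For a non-zero initial $\mathbf v$, we first reduce the whole residual. If $\|\mathbf r\|_\infty\le3\gamma'$, then FLATTEN$(\mathbf r,\gamma')$ takes time $\Delta nN^{o(1)}$ and leaves $\|\mathbf r\|_\infty\le3\gamma'/2$. After $O(\log N)$ such calls $\|\mathbf r\|_\infty<\gamma$. We treat this residual as pending, which adds at most $2n$ to $I$.

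For a general $\psi$, we run the algorithm with accuracy $\delta/2$ on the penalty $\tilde\psi$ of Lemma 1, choosing $\xi$ so that $2\tau\xi\le\delta^2/4$ throughout. □

The maintained vector equals $\tilde P_\tau(\mathbf v-\mathbf r)$, and Lemma 1 lets us place it within any moderate distance of $P_\tau(\mathbf v-\mathbf r)$. Thus, for the projections of Sec. 3, the constraints hold up to any prescribed inverse polynomial error, even when $\delta$ is large.

We now show that the dependence on $\delta$ is essentially optimal. The online matrix-vector (OMv) conjecture (Henzinger et al., 2015) concerns multiplying a Boolean $d\times d$ matrix by $d$ vectors that arrive one at a time. It asserts that no algorithm with error probability at most $1/3$ does so in time $O(d^{3-\zeta})$, for any $\zeta>0$.

**Theorem 2.** *Consider projection onto the isotonic cone of a directed acyclic graph of maximum degree 3. Each of $Q$ operations changes a coordinate of $\mathbf v$ by $\pm1$, or asks for one coordinate of the projection to within $\delta$. If the OMv conjecture holds, total time $(n+Q/\delta^{1-\zeta})N^{o(1)}$ is impossible for every $\zeta>0$.*

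*Proof.* Given a Boolean matrix $Y$, build for each column a balanced binary tree with $d$ leaves, directed away from its root. Build for each row such a tree directed toward its root. If $Y_{ij}=1$, add an arc from leaf $i$ of column $j$ to leaf $j$ of row $i$. Require $w_a\le w_b$ for each arc $a\to b$. There are $n=O(d^2)$ vertices, and at most $h=O(d\log d)$ of them are reachable from any column root.

Given a Boolean vector, use at most $d$ updates to make $\mathbf v$ the indicator of the selected column roots. By the max-min formula (Robertson et al., 1988), the projection at a vertex $a$ is

$$\max_{X\ni a}\ \min_{W\ni a}\ \operatorname{avg}_{X\cap W}\mathbf v,$$

where $X$ ranges over sets closed under successors and $W$ over sets closed under predecessors.

Let $a$ be a row root. If no selected root reaches $a$, take $W$ to be the set of vertices that reach $a$. The value is then $0$. If a selected root reaches $a$, take $X$ to be the set reachable from that root. Every $W$ contains the root, so the value is at least $1/h$. With $\delta=1/(3h)$, therefore, $d$ queries reveal the product. All $d$ products take $O(d^2)$ operations, and hence time $d^{3-\zeta+o(1)}$, where we may assume $\zeta\le1$. □

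On these instances, exact maintenance requires $n^{1/2-o(1)}$ time per operation under the same conjecture.

## 7. Online and Batch Learning

In round $t$ of online learning we choose $\mathbf w_t$ and receive a subgradient $\mathbf g_t$ of a convex loss $L_t$ at $\mathbf w_t$. We allow both a penalty $\lambda\psi$ and a constraint $\psi\le z$. Each of $\lambda$ and $z$ is moderate, except that $\lambda=0$ and $z=\infty$ are also permitted.

Our method is regularized dual averaging (Xiao, 2010) with one change. Instead of projecting onto $\{\psi\le z\}$, we keep a multiplier that never decreases, much like the cumulative shift of Duchi et al. (2008). The pseudo-code is given in Fig. 3.

```
INITIALIZE v = 0 and τ = τ_0 in the structure of Sec. 6
FOR t = 1, ..., T
  RAISE τ by ηλ
  WHILE ψ(w) > z
    RAISE τ to the next event and SETTLE
  PLAY w_t = w and receive g_t
  UPDATE v = v − η g_t and SETTLE
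```
*Figure 3. Online learning with a graph penalty and a graph constraint.*

**Theorem 3.** *Let $\psi$ be any graph penalty. Suppose we know moderate numbers $D$ and $V\ge\sum_t\|\mathbf g_t\|^2$, and a bound $Z\le N$ on the total number of non-zeros in the gradients. A deterministic algorithm with total time $\Delta(n+T+Z)N^{o(1)}$ keeps $\psi(\mathbf w_t)\le z$ in every round. For all $\mathbf u$ with $\psi(\mathbf u)\le z$ and $\|\mathbf u\|\le D$, it satisfies*

$$\sum_{t=1}^T\big[L_t(\mathbf w_t)+\lambda\psi(\mathbf w_t)-L_t(\mathbf u)-\lambda\psi(\mathbf u)\big]\le\Big(1+O\big(\tfrac1{\log N}\big)\Big)D\sqrt V .$$

*Proof.* Set $\eta=D/\sqrt V$ and $\delta=D/(\sqrt{n+Z}\,\ln^2N)$. Choose a moderate $\tau_0$ such that $\tau_0\psi\le D^2/\ln N$ on the ball of radius $D$. By Cauchy–Schwarz, $S=\eta\sum_t\|\mathbf g_t\|_1\le D\sqrt Z$. With $B$ as in Eq. (10), we get

$$S/\delta\le(n+Z)\ln^2N,\qquad\delta S\le\delta B=O(D^2/\ln^2N).$$

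First let $\psi$ be regular. Comparing $\mathbf w=P_\tau(\mathbf v-\mathbf r)$ with $\mathbf 0$ in Eq. (1) gives $\tau\psi(\mathbf w)\le B^2/8$. The while loop can thus run only when $\tau\le B^2/z$. So $\tau$ never exceeds the polynomial quantity $\tau_{\max}=\tau_0+B^2/z+\eta\lambda T$. Each event causes an iteration of SETTLE, so the proof of Theorem 1 gives termination and the running time. Maintaining $\psi(\mathbf w)$ costs $O(\Delta)$ per changed weight.

For the regret, consider the non-negative potential

$$\Psi(\mathbf v,\tau)=\max_{\mathbf x}\big\{\mathbf v\cdot\mathbf x-\tfrac12\|\mathbf x\|^2-\tau\psi(\mathbf x)\big\}-\big(\mathbf v\cdot\mathbf u-\tfrac12\|\mathbf u\|^2-\tau\psi(\mathbf u)\big).$$

Initially it is at most $D^2/2+D^2/\ln N$. Its gradient in $\mathbf v$ is $P_\tau(\mathbf v)-\mathbf u$, which is 1-Lipschitz. The update of $\mathbf v$ in round $t$ therefore changes $\Psi$ by at most

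$$-\eta\,\mathbf g_t\cdot(\mathbf w_t-\mathbf u)+\eta\delta\|\mathbf g_t\|_1+\tfrac12\eta^2\|\mathbf g_t\|^2 .$$

The potential is convex in $\tau$, with derivative $\psi(\mathbf u)-\psi(P_\tau(\mathbf v))$. Convexity of $\psi$ and Eq. (10) give $\psi(P_\tau(\mathbf v))\ge\psi(\mathbf w)-\delta B/\tau$. Inside the while loop $\psi(\mathbf w)>z\ge\psi(\mathbf u)$, so the derivative is at most $\delta B/\tau$. During the initial raise by $\eta\lambda$, the derivative is at most its value when $\mathbf w_t$ is played. It is thus at most $\psi(\mathbf u)-\psi(\mathbf w_t)+\delta B/\tau$.

Add all the changes, and use $\Psi\ge0$ and the convexity of $L_t$. Then $\eta$ times the regret is at most

$$\tfrac12D^2+\tfrac12\eta^2V+\frac{D^2}{\ln N}+\delta S+\delta B\ln\frac{\tau_{\max}}{\tau_0}=\Big(1+O\big(\tfrac1{\log N}\big)\Big)D^2 .$$

For a general $\psi$, run the structure on $\tilde\psi$ from Lemma 1, but test the true $\psi$ in the while loop. By Lemma 2, all points involved lie in a box of known polynomial radius. If $\xi\le z/2$, the bound $\tau_{\max}$ is unchanged. The last display then grows by at most $2\xi\tau_{\max}$, which a moderate $\xi$ makes at most $D^2/\ln N$. □

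The bound $D\sqrt V$ is the usual guarantee of gradient descent with exact projections (Zinkevich, 2003).

We turn to the batch setting, where we seek high accuracy. The key is to let $\delta$ shrink at the same rate as the updates. Consider

$$\mathcal L(\mathbf w)=\frac1m\sum_{i=1}^mL_i(\mathbf x_i\cdot\mathbf w)+\frac1{2\kappa}\|\mathbf w\|^2+\psi(\mathbf w).$$

Each $\mathbf x_i$ has norm at most 1 and at most $k$ non-zeros. Each $L_i$ is convex, its derivative is 1-Lipschitz and takes constant time to evaluate, and $L_i'(0)$ is polynomial.

**Theorem 4.** *Let $\psi$ be any graph penalty, and let $\kappa$ and $\varepsilon$ be moderate. With probability at least $2/3$ we can find $\mathbf w$ with $\mathcal L(\mathbf w)\le\min\mathcal L+\varepsilon$ in time*

$$\Delta\,(n+km)\big(1+\sqrt{\kappa/m}\big)N^{o(1)} .$$

*Proof.* We use the accelerated proximal point method (Lin et al., 2015, Theorem 3.1). It reduces the task to $O((1+\sqrt{\kappa/m})\log N)$ minimizations of $\mathcal L(\mathbf w)+\|\mathbf w-\mathbf y'\|^2/(2m)$, each to moderate accuracy and with a polynomial center $\mathbf y'$. Up to a constant, each has the form

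$$\frac1m\sum_iL_i(\mathbf x_i\cdot\mathbf w)+\Omega(\mathbf w),\qquad\Omega(\mathbf w)=\frac\nu2\|\mathbf w-\mathbf y\|^2+\psi(\mathbf w),\qquad\nu\ge\frac1m .$$

By Markov's inequality and a union bound, it suffices to solve one such problem to any moderate expected error in expected time $\Delta(n+km)N^{o(1)}$.

We adapt the analysis of dual coordinate ascent by Shalev-Shwartz and Zhang (2016). The dual objective is

$$\mathcal D(\boldsymbol\alpha)=-\frac1m\sum_iL_i^*(\alpha_i)-\Omega^*\Big(-\frac1m\sum_i\alpha_i\mathbf x_i\Big).$$

The associated primal point is $P_{1/\nu}(\mathbf v)$, where $\mathbf v=\mathbf y-\frac1{\nu m}\sum_i\alpha_i\mathbf x_i$. With $a_i=\mathbf x_i\cdot P_{1/\nu}(\mathbf v)$, the duality gap $G$ is the average of

$$G_i=L_i(a_i)+L_i^*(\alpha_i)-\alpha_ia_i\ge0.$$

We start from $\alpha_i=L_i'(0)$, where $G_i\le a_i^2/2$ is polynomial.

Maintain $\mathbf w$ by Theorem 1. A step picks $i$ uniformly, computes $\hat a=\mathbf x_i\cdot\mathbf w$ and $u=L_i'(\hat a)-\alpha_i$, and adds $u/4$ to $\alpha_i$. The function $L_i^*$ is 1-strongly convex, $\nabla\Omega^*$ is $(1/\nu)$-Lipschitz, and $\nu m\ge1$. Hence

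$$\begin{aligned}4m(\mathcal D_{\rm new}-\mathcal D)&\ge L_i^*(\alpha_i)-L_i^*(\alpha_i+u)+ua_i+\tfrac14u^2\\&=L_i^*(\alpha_i)-\alpha_ia_i+L_i(\hat a)+L_i'(\hat a)(a_i-\hat a)+\tfrac14u^2\\&\ge G_i-\tfrac12k\delta^2+\tfrac14u^2 .\end{aligned} \tag{11}$$

The last line uses the smoothness of $L_i$ and $|a_i-\hat a|\le\sqrt k\,\delta$.

We work in epochs of $4m$ steps. Suppose that the expected dual suboptimality at the start of an epoch is at most $\Gamma$. Restart the structure at the current $\mathbf v$ with $\delta=\sqrt{\Gamma/(4k)}$. Since $G$ bounds the dual suboptimality, Eq. (11) shows that its expectation after the epoch is at most $\Gamma/e+\Gamma/8\le\Gamma/2$.

Summing Eq. (11) over the epoch also shows that $\mathbb E[G+u^2/4]$ is at most $2\Gamma$ on average over the steps. A step moves $\mathbf v$ by at most $\sqrt k|u|/4$ in the 1-norm. Thus $\mathbb ES\le m\sqrt{8k\Gamma}$, and $\mathbb E[S/\delta]=O(km)$. Summing Eq. (11) without expectations shows that $\sum u^2$, and hence $S$ and $\mathbf v$, are always polynomial. By Theorem 1, an epoch takes expected time $\Delta(n+km)N^{o(1)}$.

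After $O(\log N)$ epochs $\Gamma$ is as small as required. A uniformly chosen iterate of the last epoch has $\mathbb EG\le2\Gamma$. We compute its primal point to inverse polynomial accuracy by Theorem 1 with $Q=0$. This suffices, because the objective has a polynomial Lipschitz constant on boxes of polynomial radius. □
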